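# A Square-Root Law for Three-Way Clustering in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A three-way clustering stands for a set of hard clusterings. We ask how large these sets must be if an algorithm is to escape Kleinberg's impossibility theorem, and whether the triangle inequality matters. Consider algorithms on $n$ objects that are scale invariant, consistent, independent of the names of the objects, and able to propose every partition. On metrics, and in every fixed Euclidean dimension, we prove that the least possible size is exactly the integer nearest to $\sqrt{n+1}$. Without the triangle inequality it exceeds $n-\log_2 n$. For $n\ge 12$ the metric optimum is attained by a quadratic-time algorithm which leaves a single object undecided on every input without ties. We also characterize the attainable families of three-way clusterings on metric inputs, and find the exact trade-off between the number of undecided objects and the number of clusters open to each.

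**Keywords:** Three-way clustering · Rough clustering · Clustering axioms · Triangle inequality

## 1 Introduction

Clustering methods turn pairwise distances into groups of objects. As there is usually no ground truth, one way to compare them is through the axioms they satisfy. Kleinberg [7] showed that no method returning a partition is at once scale invariant, rich and consistent.

Later works avoid this conclusion by fixing the number of clusters [13], passing to quality measures [2], weakening consistency [6,11], or returning hierarchies [5]. Most recently, Kuroda et al. [9] proved that hierarchical versions of the three axioms are compatible with each other and with invariance under renaming the objects. These results do not address how many alternative partitions an output has to contain. For example, a hierarchy containing a partition into pairs contains at least $2^{n/2}$ partitions.

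Campagner and Ciucci [4] brought the axioms to three-way and rough clustering [10,12], where some objects are left undecided between clusters. They considered asking only that every partition be compatible with some output, and discarded this requirement because an algorithm that never decides anything meets it. They also followed the custom of not assuming the triangle inequality, which has no effect on Kleinberg's results.

These two choices suggest our question: *how little indecision is enough, and does the answer depend on the triangle inequality?* We show that the number of alternatives needed is about $n$ for arbitrary distances and about $\sqrt n$ for metrics, where we determine it exactly. The reason is that an undecided object keeps its distances to the clusters it may join, and in a metric these distances prevent those clusters from collapsing. Geometric restrictions on Kleinberg's transformations have been studied for hard clustering [8]. We know of no earlier bounds for the question considered here.

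In Sect. 2 we fix the framework. In Sect. 3 we prove the lower bound, characterize the attainable families, give the efficient algorithm and treat arbitrary distances. In Sect. 4 we list some open problems.

## 2 Background

### 2.1 Axioms for Hard Clustering

Let $X$ be a set of $n\ge2$ objects. A *distance* is a symmetric function on $X\times X$ that is zero on the diagonal and positive elsewhere. For sets we write $d(A,B)=\min_{x\in A,y\in B}d(x,y)$. A distance has *no ties* if its $\binom n2$ values are distinct.

We consider three kinds of *domain*: the set $\mathcal D_X$ of all distances, the set $\mathcal M_X$ of metrics, and the set $\mathcal E^p_X$ of distances induced by embedding $X$ in Euclidean $\mathbb R^p$, for a fixed $p\ge1$. The last two are the *metric domains*.

Let $\Pi(X)$ be the set of partitions of $X$. The trivial partitions are $\{X\}$ and the partition $discr(X)$ into singletons. A distance $d'$ is a *$\pi$-transformation* of $d$ if $d'\le d$ within the blocks of $\pi$ and $d'\ge d$ between them. A *clustering algorithm* is a map $c$ from a domain to $\Pi(X)$. In the axioms, all distances range over that domain.

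**Axiom 1 (Scale Invariance).** *$c(\alpha d)=c(d)$ for all $\alpha>0$.*

**Axiom 2 (Richness).** *Every partition is an output of $c$.*

**Axiom 3 (Consistency).** *If $d'$ is a $c(d)$-transformation of $d$, then $c(d')=c(d)$.*

**Theorem 1 ([7]).** *On $\mathcal D_X$, and equally on $\mathcal M_X$, the ranges of the clustering algorithms satisfying Axioms 1 and 3 are the non-empty antichains of $\Pi(X)$ under refinement. In particular, no such algorithm satisfies Axiom 2.*

We also use the standard requirement that names do not matter [1,9].

**Axiom 4 (Isomorphism Invariance).** *$c(\sigma d)=\sigma c(d)$ for every permutation $\sigma$ of $X$.*

### 2.2 Three-Way Clusterings and Their Resolutions

As in [3,4], a *three-way clustering* (orthopartition) $\mathcal O$ is a finite family of clusters $(Core_i,Fringe_i)$. Each object lies either in exactly one core and no fringe, or in no core and at least two fringes. Objects of the second kind are *fringe objects*. Cores may be empty.

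A *resolution* of $\mathcal O$ is a partition obtained by assigning each fringe object to one of its clusters and discarding empty clusters. Let $\Sigma(\mathcal O)$ be the set of resolutions, and call $|\Sigma(\mathcal O)|$ the *ambiguity* of $\mathcal O$. We identify three-way clusterings with the same resolutions, so that they form a finite set $\mathbb O(X)$. The *vacuous* one has $\Sigma(\mathcal O)=\Pi(X)$.

Two objects are *linked* if they are together in every resolution, that is, if they lie in the same core. They are *separated* if they are together in no resolution, that is, if they share no cluster. Otherwise they are *undecided*.

The *zones* of $\mathcal O$ are the connected components of the graph of non-separated pairs. Different zones are resolved independently. A zone is *soft* if it contains an undecided pair, and *crisp* otherwise. A crisp zone is a block of every resolution, and a non-empty cluster with empty fringe is a crisp zone. A soft zone is connected by its undecided pairs alone, since two linked objects in it share a cluster with some fringe object.

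A *three-way clustering algorithm* maps a domain to $\mathbb O(X)$. Transformations for three-way outputs are not spelled out in [4], and we adopt the following definition.

**Definition 1.** A distance $d'$ is an *$\mathcal O$-transformation* of $d$ if it is a $\pi$-transformation of $d$ for every $\pi\in\Sigma(\mathcal O)$. Thus linked pairs may move closer, separated pairs may move apart, and undecided pairs keep their distance. A three-way clustering algorithm is *admissible* if it satisfies Axioms 1, 3 and 4.

**Remark.** *Replacing "every" by "some" would leave nothing to study. If $\{X\}\in\Sigma(c(d))$, every distance has a multiple that is an $\{X\}$-transformation of $d$, so $c$ would be constant.*

## 3 The Least Ambiguity of Three-Way Clustering

We say that $c$ *$t$-reports* a partition $\pi$ if some output of $c$ has ambiguity at most $t$ and has $\pi$ as a resolution.

**Axiom $2_t$ (Richness with Ambiguity $t$).** *The algorithm $t$-reports every partition.*

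For $t=1$ this is Axiom 2, and for $t=|\Pi(X)|$ it is the weakening discarded in [4]. We look for the least $t$ at which an admissible algorithm satisfies it.

### 3.1 The Lower Bound

**Lemma 1.** *If $\pi\in\Sigma(\mathcal O)$, then at most $|\Sigma(\mathcal O)|$ blocks of $\pi$ lie in soft zones of $\mathcal O$.*

*Proof.* Fix an assignment producing $\pi$, and a soft zone $K$ made of $k$ blocks of $\pi$. Call two of these blocks *adjacent* if there is a resolution of $K$ in which they are the only two blocks of $\pi$ that meet a common block.

Suppose that $x,y\in K$ lie in different blocks and share a cluster. If the assignment leaves this cluster empty, moving both objects into it shows that their blocks are adjacent. If the cluster holds a block $S$, then either $x\in S$, or moving $x$ alone shows that its block is adjacent to $S$. The same is true of $y$. Hence the adjacency graph is connected and has at least $k-1$ edges.

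Different edges come from different resolutions, all different from $\pi|_K$. Since $K$ is soft, it therefore has at least $\max(k,2)$ resolutions. The ambiguity is the product of the numbers of resolutions of the soft zones, and a product of integers that are at least $2$ is at least their sum. $\square$

**Definition 2.** Write $\mathcal O\preceq\mathcal O'$ if every zone of $\mathcal O$ with more than one object is contained in a crisp zone of $\mathcal O'$. A subset of $\mathbb O(X)$ is an *antichain* if no two distinct members are related by $\preceq$.

On partitions, $\preceq$ is refinement. The next lemma adapts Kleinberg's argument.

**Lemma 2.** *Let $c$ satisfy Axioms 1 and 3 on any of our domains. If $c(d)\preceq c(d')$, then $c(d)=c(d')$.*

*Proof.* Choose $\epsilon>0$ with $\epsilon d\le d'$. Let $d''$ equal $\epsilon d$ on each crisp zone of $c(d')$, equal $d'$ on each soft zone, and be at least $\max d'$ between zones. This can be done within the domain. In $\mathcal D_X$ and $\mathcal M_X$ use the constant $\max d'$ between zones, and in $\mathbb R^p$ translate the zones far apart.

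By construction $d''$ is a $c(d')$-transformation of $d'$. Moreover $d''\ge\epsilon d$, with equality inside each zone of $c(d)$, so $d''$ is a $c(d)$-transformation of $\epsilon d$. Hence $c(d)=c(d'')=c(d')$. $\square$

**Remark.** *The Almost Richness axiom of [4] requires every non-trivial partition to occur as a hard output. For $n\ge4$ two such partitions are comparable. Lemma 2 then shows that the existence claim of [4, Theorem 4] fails, under any notion of consistency that agrees with Kleinberg's on hard outputs. We do not use that claim.*

Given $t$, call a block *large* if it has at least $t$ objects. Let $\Pi^{(t)}(X)$ be the set of partitions with at most $t$ large blocks. Then $\Pi^{(t)}(X)=\Pi(X)$ if and only if $n<t(t+1)$.

**Theorem 2.** *Let $t\ge2$. If an admissible algorithm $t$-reports $discr(X)$, then every partition it $t$-reports belongs to $\Pi^{(t)}(X)$.*

*Proof.* Let $\mathcal O,\mathcal O'$ be outputs of ambiguity at most $t$, with $discr(X)\in\Sigma(\mathcal O)$ and $\pi\in\Sigma(\mathcal O')$. As $\mathcal O$ has no linked pair, its non-singleton zones are soft. By Lemma 1 they contain at most $t$ objects in total.

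Suppose that $\pi$ has more than $t$ large blocks. By Lemma 1, one of them is a crisp zone of $\mathcal O'$. So $\sigma\mathcal O\preceq\mathcal O'$ for some permutation $\sigma$. By Axiom 4, $\sigma\mathcal O$ is an output, and Lemma 2 gives $\sigma\mathcal O=\mathcal O'$. This is impossible, since $\mathcal O'$ has a linked pair. $\square$

**Remark.** *Exempting the trivial partitions, as in [4], lowers the bound on $t$ by at most one. Replace $discr(X)$ by a partition whose only non-singleton block is a pair. The non-singleton zones then contain at most $t+2$ objects, and the same proof excludes $t+1$ blocks of size at least $t+2$. Hence $n<(t+1)(t+2)$.*

### 3.2 Attainable Families on Metric Domains

On metric domains, Lemma 2 is the only obstruction. The key point is that a soft zone can be given a shape that remains recognizable after every transformation.

**Lemma 3.** *There is a number $W\ge2$, depending only on $n$, with the following property. Every soft zone $K$ of every $\mathcal O$ can be placed on the real line so that, for every metric $e$ on $K$ obtained from this placement by an $\mathcal O$-transformation:*

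1. *all distances of $e$ lie in $[1,W]$;*
2. *the set of resolutions of $K$ can be recovered from any positive multiple of $e$, by a rule that depends neither on $\mathcal O$ nor on the names of the objects.*

*Proof.* If $|K|=2$, place the objects at distance $1$. Both partitions of $K$ are resolutions, so there is nothing to recover.

Let $|K|=m\ge3$. Order $K$ as $x_1,\dots,x_m$ so that each $x_i$ with $i\ge2$ is undecided with an earlier object. One of the pairs $x_1x_3$, $x_2x_3$ is undecided. Exchanging $x_1$ and $x_2$ if necessary, we may therefore assume that $x_1x_3$ is not linked and $x_2x_3$ is not separated.

Number the subsets of $\Pi(\{1,\dots,m\})$ once and for all. Let $j\ge0$ be the number of the set of resolutions of $K$, with $x_i$ renamed $i$. Place $x_i$ at $p_i$, where
$$p_1=0,\qquad p_2=1,\qquad p_i=10^{\,j+i}\quad(i\ge3).$$

Let $D_i$ be the $e$-diameter of $\{x_1,\dots,x_i\}$, so $D_2=1$. For $i\ge3$, an undecided pair joins $x_i$ to an earlier object, at an $e$-distance in $[p_i-p_{i-1},p_i]$. The triangle inequality gives $D_i\le D_{i-1}+p_i$, and thus $D_i\le2p_i$ by induction. For every $h<i$ it also gives
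$$e(x_h,x_i)\ \ge\ p_i-p_{i-1}-D_{i-1}\ \ge\ 7p_{i-1}\ >\ D_{i-1}.\tag{1}$$
This proves the first claim, as there are finitely many pairs $(m,j)$.

By (1), for $i\ge3$ the object $x_i$ is the unique member of $\{x_1,\dots,x_i\}$ farthest from its nearest neighbour in that set. So any multiple of $e$ identifies $x_m,x_{m-1},\dots,x_3$ in turn. Next,
$$e(x_2,x_3)\le p_3-1<p_3\le e(x_1,x_3)$$
distinguishes $x_1$ from $x_2$. Finally, the ratio $e(x_1,x_3)/e(x_1,x_2)\in[p_3,2p_3]$ determines $j$. $\square$

**Theorem 3.** *On a metric domain, a family $\mathcal R\subseteq\mathbb O(X)$ is contained in the range of an algorithm satisfying Axioms 1 and 3 if and only if it is an antichain. If the antichain is closed under permutations of $X$, the algorithm can be chosen admissible.*

*Proof.* Necessity is Lemma 2. For sufficiency, give each $\mathcal O\in\mathbb O(X)$ a *seed*, which is a placement of $X$ on the line such that:

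- each soft zone is placed as in Lemma 3;
- each crisp zone has diameter less than $1/W$;
- different zones are more than $W^2$ apart.

For each permutation $\sigma$, also count the image of this seed as a seed of $\sigma\mathcal O$. In a metric $\mathcal O$-transformation of a seed of $\mathcal O$, distances are below $1/W$ in crisp zones, in $[1,W]$ in soft zones, and above $W^2$ between zones. Let $U(\mathcal O)$ be the set of positive multiples of these transformations.

We claim that the sets $U(\mathcal O)$, $\mathcal O\in\mathcal R$, are disjoint. Suppose $e=\lambda e'$, where $e,e'$ are such transformations for distinct $\mathcal O,\mathcal O'\in\mathcal R$. If the two clusterings had the same crisp zones and the same soft zones, Lemma 3 would give $\mathcal O=\mathcal O'$. So, after possibly exchanging them, one of the following holds.

- Some pair lies in different zones of $\mathcal O$ and in one zone of $\mathcal O'$. Then $W^2<\lambda W$.
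- Some pair lies in a soft zone of $\mathcal O$ and in a crisp zone of $\mathcal O'$. Then $1<\lambda/W$.

In both cases $\lambda>W$. Every pair within a zone of $\mathcal O$ then has $e'$-distance at most $W/\lambda<1$, and so lies in a crisp zone of $\mathcal O'$. Hence $\mathcal O\preceq\mathcal O'$, a contradiction.

Let $c(d)=\mathcal O$ if $d\in U(\mathcal O)$ with $\mathcal O\in\mathcal R$, and let $c(d)$ be vacuous otherwise. Each $U(\mathcal O)$ is closed under scaling and under metric $\mathcal O$-transformations. The vacuous clustering allows only the identity transformation. Thus Axioms 1 and 3 hold. Seeds belong to every metric domain, so the range contains $\mathcal R$. Finally, $U(\sigma\mathcal O)=\sigma U(\mathcal O)$, which gives Axiom 4 when $\mathcal R$ is closed under permutations. $\square$

For metric inputs and Definition 1, this answers the question of [4] about which subsets of $\mathbb O(X)$ are attainable. It also reduces our problem to a combinatorial one, which we solve in a two-parameter form. Say that $\mathcal O$ has *type $(r,t)$* if it can be written with at most $r$ fringe objects, each lying in at most $t$ fringes.

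**Theorem 4.** *Let $r\ge1$ and $t\ge2$, and fix a metric domain. There is an admissible algorithm for which every partition is a resolution of some output of type $(r,t)$ if and only if*
$$n<(rt+1)(rt-r+1).\tag{2}$$

*Proof.* Assume (2) and put $m=\min(n,\,r(t-1)+1)\ge2$. Let $\mathcal R$ consist of the clusterings that have a zone with at least $m$ objects, but no crisp zone with at least $m$ objects. This is an antichain closed under permutations. By Theorem 3, it suffices to make each partition $\pi$ a resolution of a member of $\mathcal R$ of type $(r,t)$. We start with the blocks of $\pi$ as cores.

Suppose that $\pi$ has blocks of size at least $m$. By (2) there are at most $rt$ of them, so we can divide them into at most $r$ groups of at most $t$. In each group, move one object from its core to the fringes of all clusters of the group. If the group has only one block, first add to it a cluster with empty core. Each group becomes a soft zone, and the result belongs to $\mathcal R$.

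Otherwise, list $k=\min(m,|\pi|)\ge2$ blocks of $\pi$. Together they contain at least $m$ objects. For each index $i=1,t,2t-1,\dots$ below $k$, move one object of block $i$ to the fringes of clusters $i,\dots,\min(i+t-1,k)$. This uses at most $r$ objects and joins the $k$ blocks into a soft zone. Again the result belongs to $\mathcal R$.

Conversely, let $c$ be such an algorithm, and let $\mathcal O$ be an output of type $(r,t)$ with resolution $discr(X)$. Let $m_1\ge\dots\ge m_j\ge2$ be the sizes of its non-singleton zones. We have $j\ge1$, since otherwise Lemma 2 would make $c$ constantly equal to $discr(X)$.

The clusters of a zone are connected through its fringe objects. If zone $i$ has $r_i$ fringe objects, it therefore has at most $r_i(t-1)+1$ clusters. It also has at least $m_i$ clusters, because it resolves into singletons. Hence $\sum_i(m_i-1)\le r(t-1)$, and
$$(rt+1)m_1+\sum_{i\ge2}m_i\ \le\ (rt+1)\Big(m_1+\sum_{i\ge2}(m_i-1)\Big)\ \le\ (rt+1)(rt-r+1).$$

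If (2) fails, there is thus a partition with $rt+1$ blocks of size at least $m_1$, followed by blocks of sizes at least $m_2,\dots,m_j$. Let $\mathcal O'$ be an output of type $(r,t)$ with this resolution. At most $rt$ clusters have a non-empty fringe, so all but at most $rt$ of the blocks are crisp zones. For $i\le j$, the $i$-th crisp block in the list has size at least $m_i$. Hence $\sigma\mathcal O\preceq\mathcal O'$ for some $\sigma$. By Axiom 4 and Lemma 2 the two are equal, although only $\mathcal O'$ has a linked pair. $\square$

**Corollary 1.** *On every metric domain, an admissible algorithm satisfying Axiom $2_t$ exists if and only if $n<t(t+1)$. The least such $t$ is the integer nearest to $\sqrt{n+1}$.*

*Proof.* Lemma 2 excludes $t=1$. For $t\ge2$, necessity follows from Theorem 2. Sufficiency is Theorem 4 with $r=1$, since type $(1,t)$ implies ambiguity at most $t$. The least $t$ satisfies $t^2-t<n+1\le t^2+t$, which for integers means $(t-\frac12)^2<n+1<(t+\frac12)^2$. $\square$

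### 3.3 An Efficient Algorithm with One Fringe Object

The algorithm of Theorem 3 searches a very large family, and it abstains on every input it does not recognize. We now remove both defects at no cost in ambiguity.

Algorithm 1 runs single linkage until a group of at least $t$ objects appears, and leaves undecided an object $z$ involved in the last merge. It then builds large cores from objects that lie almost on a shortest path from $z$ to another group. Such objects are recognized by *upper* bounds on two distances, so increasing distances creates no new candidates. The triangle inequality turns these upper bounds into the lower bounds that keep a core from collapsing.

---

**Algorithm 1.** Single linkage with one fringe object

**Require:** a metric $d$ and an integer $t$ with $4\le t\le n$. Whenever a *selection* below is not unique, return the vacuous clustering.

1. Rescale $d$ so that $1$ is the least threshold $\theta$ for which the graph of pairs with $d\le\theta$ has a component with at least $t$ objects. Let $G$ and $G^-$ be the graphs of pairs with $d\le1$ and $d<1$. *Select* the edge $uv$ of $G$ that joins two components of $G^-$. Let $B$ be the component of $G$ containing it.
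2. If $G[B]$ is a star, let $z$ be its centre. Otherwise *select* as $z$ the one of $u,v$ that is farther from its nearest neighbour.
3. Call the components of $G-z$ *atoms*, and the atoms $R_1,\dots,R_k$ inside $B$ *branches*. Open $k+1$ clusters, each with fringe $\{z\}$, with cores $R_1,\dots,R_k,\emptyset$. The last is the *spare* cluster.
4. An *anchor* is an atom $A$ outside $B$ with $|A|\ge2$ and $d(z,A)\le6n$. While an unused anchor exists, and for at most $k+1$ rounds:
   - (a) *Select* the unused anchor $A$ nearest to $z$, and put $a=d(z,A)$. If $a\le t$, add $A$ to the spare core and go to Step 5.
   - (b) Among the branches whose cluster has no anchor yet, *select* the one nearest to $A$, and add $A$ to its core. If there is none, add $A$ to the spare core.
   - (c) For $s=t+1,t+4,t+7,\dots$ with $s\le a-3$, consider the unused singleton atoms $\{x\}$ outside $B$ such that
   $$d(z,x)\le s+1\quad\text{and}\quad d(x,A)\le a-s.\tag{3}$$
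   If there are any, *select* the one nearest to $z$ and add it to the core containing $A$.
5. Make each remaining atom a cluster with empty fringe, and return all clusters.

---

**Theorem 5.** *Let $4\le t\le n$ and $n\ne t+1$. Algorithm 1 is admissible on $\mathcal M_X$ and uses $O(n^2)$ arithmetic operations and comparisons. On every metric without ties, its output has one fringe object and ambiguity at most $t$. The partitions it $t$-reports are exactly those of $\Pi^{(t)}(X)$.*

*Proof.* Axioms 1 and 4 are immediate from the description.

*Ambiguity and running time.* Suppose that the selection in Step 1 is unique. Then $|B|\ge t$, and $B$ is the union of two components of $G^-$, each with fewer than $t$ objects. On an input without ties this selection is unique, and so are the later ones, because they compare distances of different pairs. In Step 2 this uses $|B|>2$.

Assume from now on that all selections are unique. Since $z\in\{u,v\}$, every atom lies in a component of $G^-$. The component containing $z$ yields at most $t-2$ branches, and the other component in $B$ yields one. So $z$ lies in $k+1\le t$ fringes, and the ambiguity is at most $t$.

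Step 1 can be done with a minimum spanning tree. The distances from all objects to all atoms take $O(n^2)$ operations. Since $a\le d(z,x)+d(x,A)$, condition (3) implies
$$s\le d(z,x)\le s+1.\tag{4}$$
Thus each object is a candidate for at most one $s$ per round, and the total cost is $O(n^2)$.

*A spacing property.* Objects in branches are within distance $t-1$ of $z$. The case $a\le t$ can occur only in the first round, and then every core contains at most one atom. Otherwise $a>t$, and the intervals in (4) lie in $[t+1,a-2]$ and are at least $2$ apart. Therefore
$$|d(z,x)-d(z,y)|>1\quad\text{whenever $x,y$ lie in one core and in different atoms.}\tag{5}$$

*Consistency.* If a selection is tied, the output is vacuous and there is nothing to prove. Otherwise let $\mathcal O$ be the output and let $d'$ be a metric $\mathcal O$-transformation of $d$. Rescale both by the factor used for $d$. No distance from $z$ decreases, and the distances from $z$ to the $k+1$ cores are unchanged.

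Every edge of $G$ lies inside an atom or joins $z$ to a branch, so none becomes longer. Two objects in different atoms remain at distance greater than $1$. If they are separated, this is because their distance does not decrease. If they are linked, it follows from (5) and the triangle inequality for $d'$.

Hence $G$ and $G^-$ change only by gaining edges inside atoms. The threshold, the unique edge $uv$, the set $B$ and the components of $G-z$ are all unchanged.

If $G[B]$ was a star, its atoms are singletons and it is unchanged. If it was not a star, it does not become one, since a star has no proper connected spanning subgraph. In that case the nearest-neighbour distance of $z$ is unchanged, and that of the other endpoint of $uv$ does not increase. So Steps 1–3 give the same result for $d'$.

We follow Step 4 by induction on its operations.

- Every anchor for $d'$ is an anchor for $d$. The anchors used for $d$ keep their distance from $z$, and no other comes closer. So (a) selects the same $A$, with the same $a$, and the loop stops at the same point.
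- The distance from $A$ to the branch selected in (b) does not increase, and its distances to the other branches do not decrease. So (b) is unchanged.
- An object selected in (c) for $(A,s)$ still satisfies (3), with the same distance from $z$. Let $x$ be any other unused candidate for $(A,s)$ under $d'$. By (4) applied to $d'$, it is not an object selected for $A$ and a different value of $s$. So it is separated from $A$ in $\mathcal O$, and neither distance in (3) has decreased. It was therefore a candidate under $d$, lost the selection, and loses it again.

All selections remain unique, and the output for $d'$ is $\mathcal O$.

*Richness: choosing the branches.* Let $\pi\in\Pi^{(t)}(X)$ have $\ell\le t$ large blocks. We choose an object $z$, distinct blocks $S_1,\dots,S_k$, and non-empty sets $R_i\subseteq S_i\setminus\{z\}$.

1. If $\pi=discr(X)$, take $t-1$ singleton blocks as $R_i=S_i$, and another object as $z$.
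2. If $\ell=0$ and $\pi\neq discr(X)$, let $R_1=S_1$ be a largest block. Add further blocks one at a time until the total size, counting $R_1$, is at least $t$. The added blocks contain fewer than $t$ objects, since the last is no larger than $R_1$. Take $z$ in one of them. Their non-empty remainders after deleting $z$ are $R_2,\dots,R_k$.
3. If $\pi=\{X\}$, take any $z$, $k=1$ and $|R_1|=t-1$.
4. If $1\le\ell<t$ and $\pi\ne\{X\}$, take the $k=\max(\ell,2)$ largest blocks, with $z$ in a large block $S_1$. Let $|R_1|=t-2$ if $|S_1|=t+1$, and $|R_1|=t-1$ otherwise. For $i\ge2$, let $R_i=S_i$ if $|S_i|\le2$, and let $R_i$ be a singleton otherwise.
5. If $\ell=t$, take singletons $R_i$ from $k=t-1$ large blocks. Call the last large block $S_{k+1}$, take $z$ in it, and put $R_{k+1}=\emptyset$.

Put $q=1+\sum_{i=2}^k|R_i|$ and $T_i=S_i\setminus(R_i\cup\{z\})$. In every case
$$q<t,\qquad |R_1|<t,\qquad q+|R_1|\ge t,\qquad |T_i|\ne1\ \text{ for all } i.\tag{6}$$
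Case 3 uses $n\ne t+1$, and Case 4 uses $t\ge4$. Moreover, every large block is among the $S_i$, and either $|R_1|\ge2$ or all of $R_1,\dots,R_k$ are singletons.

*Richness: the metric.* Put $z$ at the origin of $\mathbb R^t$, and place $S_i\setminus\{z\}$ on the $i$-th positive half-axis.

- One object of $R_1$ is at height $1$, and the others are in $(1,1.1)$.
- For $2\le i\le k$, the objects of $R_i$ are in $(0.8,0.9)$.
- If $T_i\ne\emptyset$, two of its objects form a pair $A_i$ at heights $4n+i$ and $4n+i+\frac12$. The others are at heights $s+\frac12$ for $s=t+1,t+4,\dots$, all below $4n-3$.

The remaining blocks, other than $\{z\}$ if it is a block, go on the first half-axis beyond height $6n$. Each has diameter less than $1$, and they are more than $1$ apart.

Since $0.8\sqrt2>1$, objects on different half-axes are more than $1$ apart. By (6), the threshold of Step 1 is $1$, and $uv$ joins $z$ to the lowest object of $R_1$. If all $R_i$ with $i\le k$ are singletons, $G[B]$ is a star centred at $z$. Otherwise it contains a triangle or two disjoint edges, and the nearest-neighbour distances of $z$ and of the other endpoint are above $0.8$ and below $0.1$. In both cases Step 2 chooses $z$.

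The branches are $R_1,\dots,R_k$, and the anchors are the pairs $A_i$, taken in order of $i$. For $i\le k$, the branch nearest to $A_i$ is $R_i$. In Case 5 all $T_i$ are non-empty, so $A_{k+1}$ goes to the spare cluster. An object on another half-axis is farther from $A_i$ than $z$ is, and fails (3). So Step 4(c) adds exactly $T_i\setminus A_i$ to the core containing $A_i$.

The non-empty cores are therefore the blocks of $\pi$ with $z$ deleted. We obtain $\pi$ by assigning $z$ to the cluster of its block, or to the empty spare cluster if $\{z\}\in\pi$. Thus every partition in $\Pi^{(t)}(X)$ is $t$-reported, and by Theorem 2 no other is. $\square$

For $n\ge12$, the optimal $t$ of Corollary 1 satisfies $t\ge4$ and $n\ge t(t-1)>t+1$. Algorithm 1 then attains the optimum. By Theorem 2 it is also best possible for smaller $t\ge4$: no admissible algorithm that $t$-reports $discr(X)$ can $t$-report a partition that Algorithm 1 misses.

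**Remark.** *Some exception for ties is unavoidable. If all distances are equal, Axiom 4 gives all pairs the same status. A hard trivial output would make the algorithm constant, by Lemma 2. So a non-constant admissible algorithm leaves all pairs undecided on this input, which takes at least $n-1$ fringe objects.*

### 3.4 Without the Triangle Inequality

For arbitrary distances a fringe object no longer protects a core, and the square-root law fails.

**Theorem 6.** *Let $n\ge4$. On $\mathcal D_X$, the least $t$ for which an admissible algorithm satisfies Axiom $2_t$ obeys $n-\log_2n<t\le n$.*

*Proof.* Run Algorithm 1 with $t=n$. Then $B=X$ and there are no anchors, so the proof of Theorem 5 does not need the triangle inequality. This gives the upper bound.

Now let $c$ be admissible and satisfy Axiom $2_t$ with $t\le n-\log_2n$. Take outputs $\mathcal O=c(d)$ and $\mathcal O'=c(d')$ of ambiguity at most $t$, with resolutions $discr(X)$ and $\{X\}$ respectively.

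Some cluster of $\mathcal O'$ contains every object in its core or fringe. Let $C$ be its core, or a single object if the core is empty. Assigning exactly the objects of a superset of $C$ to this cluster gives $2^{n-|C|}$ different resolutions. Hence $|C|\ge n-\log_2t\ge t$.

By Lemma 1 and Axiom 4, we may assume that all non-singleton zones of $\mathcal O$ lie in $C$. Choose $\epsilon>0$ with $\epsilon d\le d'$. Let $d''$ equal $\epsilon d$ inside $C$ and $d'$ on all other pairs. It is an $\mathcal O$-transformation of $\epsilon d$ and an $\mathcal O'$-transformation of $d'$, so $\mathcal O=\mathcal O'$.

Every non-separated pair of $\mathcal O$ is linked in $\mathcal O'$. So this common output has no undecided pair, and it cannot have both trivial partitions as resolutions. $\square$

## 4 Conclusion

We have measured the indecision that three-way clustering needs in order to satisfy Kleinberg's axioms without using the names of the objects. On metric inputs, one object with about $\sqrt n$ candidate clusters suffices, and no arrangement of fringes achieves a smaller ambiguity. On arbitrary distances, nearly $n$ alternatives are needed. The distinction between metrics and semi-distances, which is harmless in Kleinberg's theorem, thus changes the order of magnitude in the three-way theory. Algorithm 1 was designed to meet the bound, and we make no claim about its quality on real data. The following problems remain open.

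- For $r\ge2$, can the threshold (2) be reached by an algorithm whose output has type $(r,t)$ on every metric without ties?
- Corollary 1 holds already on the line, while the inputs witnessing the richness of Algorithm 1 lie in $\mathbb R^t$. In a fixed dimension, can the optimal ambiguity also be guaranteed on every input without ties?
- What is the corresponding least uncertainty for fuzzy or evidential clustering, where the alternatives carry weights?
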